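\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb R}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{center}
{\bf A Short Proof of Existence and Compactness for $k$-Center Problems}\\[1ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract.} Long, Nam, Sharkansky and Yen proved that the
$k$-center problem for a Minkowski gauge has a nonempty closed solution set,
which is compact exactly when $k$ centers do strictly better than $k-1$. We
obtain both statements from one short induction. It rests on the observation
that, at a radius too small for $k-1$ balls, every ball of a cover by $k$
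balls must contain a demand point. Neither gauge estimates nor partitions of
the demand points are needed. We also give short proofs of the same authors'
theorems on one center, on two centers, and on local optimal solutions.}

\section{Introduction and Preliminaries}

Let $A=\{a_1,\ldots,a_m\}$ consist of $m\geq1$ distinct demand points in
$\R^d$. The \emph{$k$-center problem} asks how to cover $A$ by $k$ balls whose
common radius is as small as possible. The case of one disk in the plane goes
back to Sylvester~\cite{syl}.

We work with the model of Long, Nam, Sharkansky and Yen~\cite{LNSY}, in which
the balls need not be Euclidean or even symmetric. Fix a compact convex set
$F\subset\R^d$ with $0\in\operatorname{int}(F)$, and let
$$\rho_F(u)=\inf\{t\geq0\mid u\in tF\},\qquad u\in\R^d,$$
be its \emph{Minkowski gauge function}. The problem is
\begin{equation}\label{P}
\min\Big\{f_k^F(x)=\max_{a\in A}\,\min_{1\leq\ell\leq k}\rho_F(x_\ell-a)
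\ \Big|\ x=(x_1,\ldots,x_k)\in\R^{dk}\Big\}.
\end{equation}
Write $v_k$ for the \emph{infimum} of $f_k^F$ and $S_k^F$ for the set of
points where it is attained. The main result of~\cite{LNSY} has two parts: the
set $S_k^F$ is nonempty and closed \cite[Theorem~2.2]{LNSY}, and for
$m>k\geq2$ it is compact if and only if $v_k<v_{k-1}$
\cite[Theorem~2.7]{LNSY}. The obstacle is that $f_k^F$ is not coercive when
$k\geq2$, since one center can go to infinity while the cost stays bounded.

We know of two earlier proofs. In~\cite{LNSY}, which builds on
\cite{ANQ,CYY}, remote centers are moved into a fixed ball. The move is
justified by the triangle inequality and by a comparison of $\rho_F(u)$ with
$\rho_F(-u)$ through the polar of $F$. A second chain of estimates then gives
the compactness criterion. More recently, Long~\cite[Section~2.1]{Long} proved
both parts with each center restricted to a closed set. That proof writes the
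objective as a minimum over ordered partitions of $A$ and solves a one-center
problem for each block. It then represents the sublevel sets as finite unions
of products, determines when these products are bounded, and matches the
partitions having an empty block with the problems having $k-1$ centers.

Our proof makes the comparison of $v_k$ with $v_{k-1}$ first, before any
solution is known to exist. Each of the two possible outcomes then settles
existence and compactness together. The ingredients have precedents. Induction
on $k$ through a sublevel set below the $(k-1)$st optimal value is a standard
way to find optimal quantizers; see Pag\`es~\cite{P98,P15}, Graf and
Luschgy~\cite{GL}, the proof of \cite[Proposition~4]{DL}, and the related
argument of Pollard~\cite{Pollard} for $k$-means. Adding or deleting a
superfluous center is used in the proof of \cite[Theorem~2.7]{LNSY}, where it
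is applied to solutions already obtained. What we add is the observation that,
for problem~\eqref{P}, the bound needed in this induction can be read off from
the cover, and that the induction also proves the compactness criterion.

Section~2 contains this proof and its consequences for $k=1$ and $k=2$.
Section~3 treats local optimal solutions, and Section~4 concludes. No result of
\cite{LNSY}, of \cite{Long}, or of quantization theory is used in the proofs.

We use only textbook facts about the gauge: it is finite, convex, positively
homogeneous and Lipschitz continuous (see \cite[Section~6.3]{MN}). In
particular, $f_k^F$ is continuous. The sets $tF$ increase with $t\geq0$ and
$F$ is compact, so $\rho_F(u)\leq t$ if and only if $u\in tF$. Thus, for
$t\geq0$,
\begin{equation}\label{cover}
f_k^F(x)\leq t\quad\Longleftrightarrow\quad
\text{the balls }x_1-tF,\ \ldots,\ x_k-tF\text{ cover }A.
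\end{equation}
We put $v_0=+\infty$, since zero balls never cover $A$. Adding a center cannot
increase the cost, so $v_k\leq v_{k-1}$ for every $k\geq1$. Also,
$0\leq v_k<+\infty$ for every $k\geq 1$.

\section{Global Optimal Solutions}

The following theorem contains \cite[Theorems~2.2 and~2.7]{LNSY}. As
in~\cite{Long}, no relation between $k$ and $m$ is assumed.

\begin{theorem}\label{main}
For every $k\geq1$, the set $S_k^F$ is nonempty and closed. It is compact if
and only if $v_k<v_{k-1}$.
\end{theorem}

\begin{proof}
The set $S_k^F$ is closed because $f_k^F$ is continuous. For the rest, we use
induction on~$k$.

Suppose that $v_k<v_{k-1}$, as is the case for $k=1$. Fix $t$ with
$v_k<t<v_{k-1}$, and consider the nonempty closed set
$L=\{x\in\R^{dk}\mid f_k^F(x)\leq t\}$. If $x\in L$, then by~\eqref{cover} the
$k$ balls $x_\ell-tF$ cover $A$, and no $k-1$ of them do, since $t<v_{k-1}$.
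Hence each of them contains a point of $A$, that is, $x_\ell\in A+tF$ for
every $\ell$. So $L$ is bounded, and therefore compact. By the Weierstrass
theorem, the minimizers of $f_k^F$ on $L$ form a nonempty compact set. This
set is $S_k^F$, because $f_k^F>t$ outside $L$.

Suppose that $v_k=v_{k-1}$. Then $k\geq2$, and by induction there is
$y\in S_{k-1}^F$. For every $z\in\R^d$ we have
$f_k^F(y,z)\leq f_{k-1}^F(y)=v_k$. Thus $S_k^F$ contains $\{y\}\times\R^d$, so
it is nonempty and not compact.
\end{proof}

Both cases occur for the point set of \cite[Example~2.6]{LNSY}.

\begin{example}
Let $A=\{0,1\}^2$ and let $F$ be the Euclidean unit disk. Then
$v_1=\sqrt2/2$ and $v_4=0$. In a cover by at most three disks, some disk
contains two points of $A$ and so has radius at least $1/2$. Two disks of that
radius suffice, whence $v_2=v_3=1/2$. By Theorem~\ref{main}, the sets $S_1^F$,
$S_2^F$ and $S_4^F$ are compact, while $S_3^F$ is not.
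\end{example}

\begin{remark}
The proof needs $A$ only to be nonempty and bounded. If the maximum over $A$
in~\eqref{P} is replaced by a supremum, then $f_k^F$ is still finite and
Lipschitz continuous, \eqref{cover} still holds, and the argument is
unchanged. By contrast, the partition argument relies on $A$ being finite. For
norms, existence in this generality belongs to the classical theory of best
nets~\cite{Garkavi}.
\end{remark}

\begin{remark}
The same proof handles the constraints $x_j\in C_j$ of~\cite{Long}, where each
$C_j$ is nonempty and closed. Let $v$ be the constrained infimum, and let
$v_{-j}\geq v$ be the infimum after the $j$th center is deleted, with
$v_{-1}=+\infty$ if $k=1$. If $v<\min_j v_{-j}$, apply the first case to the
feasible part of $L$, with $v<t<\min_j v_{-j}$. If $v=v_{-j}$ for some $j$,
apply the second case, inserting any $z\in C_j$ as the $j$th center. This
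gives existence.

Now let $t\geq v$. The $j$th projection of the closed set
$\{x\in C_1\times\cdots\times C_k\mid f_k^F(x)\leq t\}$ lies in $A+tF$ when
$t<v_{-j}$, and equals $C_j$ when $t\geq v_{-j}$. So this set is compact if
and only if $t<v_{-j}$ for every $j$ with $C_j$ unbounded, which is
\cite[Theorem~2.7]{Long}.
\end{remark}

For one center, we recover \cite[Theorem~2.4]{LNSY}.

\begin{corollary}
The set $S_1^F$ is nonempty, compact and convex. For each $a\in A$, it is
contained in $\{x\in\R^d\mid\rho_F(x-a)\leq f_1^F(a)\}$.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{main} and the convexity of
$f_1^F$. If $x\in S_1^F$, then $\rho_F(x-a)\leq f_1^F(x)\leq f_1^F(a)$.
\end{proof}

For two centers, compactness is proved in~\cite{LNSY} by separate arguments
for $d=1$ (Theorem~2.8 there) and for the Euclidean norm (Theorem~2.12 there).
In both cases $\rho_F$ is differentiable away from the origin, so the next
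statement contains both results. We keep the idea, from the Euclidean proof
in~\cite{LNSY}, of splitting a center along a generic direction.

\begin{corollary}
If $m\geq2$ and $\rho_F$ is differentiable on $\R^d\setminus\{0\}$, then
$S_2^F$ is compact.
\end{corollary}

\begin{proof}
Take $c\in S_1^F$ and put $B=\{a\in A\mid\rho_F(c-a)=v_1\}$. Since $m\geq2$,
we have $v_1=f_1^F(c)>0$. For $a\in B$, the gradient $g_a=\nabla\rho_F(c-a)$
therefore exists, and it is nonzero because homogeneity gives
$\langle g_a,c-a\rangle=v_1$. Choose $w$ with $\langle g_a,w\rangle\neq0$ for
all $a\in B$. For instance, $w=(1,s,\ldots,s^{d-1})$ works for all but
finitely many $s\in\R$. For all small $\varepsilon>0$,
$$\min\{\rho_F(c+\varepsilon w-a),\ \rho_F(c-\varepsilon w-a)\}<v_1
\quad\text{for every }a\in A.$$
This holds on $B$ because the derivative along $w$ is nonzero, and on
$A\setminus B$ by continuity. Hence $v_2<v_1$, and Theorem~\ref{main} applies.
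\end{proof}

\section{Local Optimal Solutions}

We turn to the sufficient condition for local optimality in
\cite[Theorem~3.4]{LNSY}. Its proof becomes short if one follows a single
center at which the maximum in~\eqref{P} is attained.

\begin{definition}
A point $\bar x\in\R^{dk}$ is a \emph{local optimal solution} of~\eqref{P} if
$f_k^F(x)\geq f_k^F(\bar x)$ for all $x$ near $\bar x$. The \emph{attraction
set} of its $\ell$th center is
$$A[\bar x_\ell]=\Big\{a\in A\ \Big|\
\rho_F(\bar x_\ell-a)=\min_{1\leq r\leq k}\rho_F(\bar x_r-a)\Big\}.$$
\end{definition}

In~\cite{LNSY}, the first hypothesis below is expressed by requiring, for each
$a\in A$, a unique index $\ell$ that maximizes
$\sum_{r\neq\ell}\rho_F(\bar x_r-a)$. This is the same condition, since
maximizing that sum means minimizing the omitted term.

\begin{theorem}
Let $\bar x\in\R^{dk}$. Suppose that each $a\in A$ lies in $A[\bar x_\ell]$
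for exactly one index $\ell$, and that $\bar x_\ell$ solves the one-center
problem for $A[\bar x_\ell]$ whenever this set is nonempty. Then $\bar x$ is a
local optimal solution of~\eqref{P}.
\end{theorem}

\begin{proof}
Choose $\ell$ such that $B=A[\bar x_\ell]$ contains a demand point attaining
the maximum in $f_k^F(\bar x)$. The finitely many strict inequalities
$\rho_F(x_\ell-a)<\rho_F(x_r-a)$, for $a\in B$ and $r\neq\ell$, hold at
$x=\bar x$, and hence for all $x$ near $\bar x$. For such $x$,
$$f_k^F(x)\geq\max_{a\in B}\rho_F(x_\ell-a)
\geq\max_{a\in B}\rho_F(\bar x_\ell-a)=f_k^F(\bar x),$$
where the second inequality is the optimality of $\bar x_\ell$ for $B$.
\end{proof}

\begin{remark}
The hypotheses were used only for the chosen center and the points it
attracts. The other centers need not be optimal for their attraction sets.
\end{remark}

\section{Conclusions}

Existence and compactness for problem~\eqref{P} follow from one alternative.
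If the $k$th center lowers the optimal radius, then all centers of a nearly
optimal system stay near $A$, and the Weierstrass theorem applies. If it does
not, then it can be added anywhere to a solution with $k-1$ centers. The
argument also covers bounded infinite demand sets and closed constraints on
the individual centers.

\end{document}
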